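# A short proof of the Bentkus–Juškevičius tail bounds for martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=X_1+\dots+X_n$ be a martingale with differences $X_k\le1$. Suppose that each difference has a non-random upper bound on its conditional variance or kurtosis, or a non-random lower bound on its conditional skewness. Bentkus and Juškevičius 2008 estimated $\mathbb P\{M_n\ge x\}$ by exponential and truncated second moments of a sum of i.i.d. two-point random variables. Their proof rests on two comparisons of Bentkus 2004. The first replaces the differences by two-point variables, and the second, a Schur concavity result, makes the variances equal. We give a self-contained proof of the full theorem in which both comparisons come from one elementary lemma. For the second, the hypothesis of the lemma reduces to the inequality $(1+a)(1+b)\le\bigl(1+\frac{a+b}2\bigr)^2$.

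*Key words:* Hoeffding's inequalities, martingales, skewness, kurtosis, Bernoulli random variables. *Subject classification:* 60E15.

## 1. Introduction and results

Theorem 3 of Hoeffding 1963 bounds the tail of a sum of independent variables, bounded from above, in terms of their average variance. Bentkus 2004 (henceforth B 2004) sharpened it, and Pinelis 2006 refined the resulting binomial bounds. Bentkus and Juškevičius 2008 (henceforth BJ 2008) obtained versions involving skewness and kurtosis. This note gives a simpler proof of their main result.

We first recall the form of these bounds. For $a\ge0$, let $\varepsilon(a)$ be a Bernoulli random variable with

$$\mathbb P\{\varepsilon(a)=-a\}=\frac1{1+a},\qquad \mathbb P\{\varepsilon(a)=1\}=\frac a{1+a}.\tag{1.1}$$

It has mean $0$ and variance $a$. Let $T_n$ be a sum of $n$ independent copies of $\varepsilon(\sigma^2)$. For random variables bounded from above, write

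$$U\preceq V\quad\text{if}\quad \mathbb E(U-h)_+^2\le\mathbb E(V-h)_+^2\ \text{ for all }h\in\mathbb R.\tag{1.2}$$

The bounds of Hoeffding and of Bentkus are, for $x\in\mathbb R$,

$$\mathbb P\{M_n\ge x\}\le\inf_{h>0}e^{-hx}\,\mathbb E\,e^{hT_n},\tag{1.3}$$

$$\mathbb P\{M_n\ge x\}\le\inf_{h<x}(x-h)^{-2}\,\mathbb E(T_n-h)_+^2.\tag{1.4}$$

Both follow from $M_n\preceq T_n$.

BJ 2008 converts the assumptions on skewness and kurtosis into upper bounds $a_k$ for the conditional variances. It then quotes from B 2004 the chain

$$M_n\ \preceq\ \varepsilon_1(a_1)+\dots+\varepsilon_n(a_n)\ \preceq\ T_n,\qquad \sigma^2=\frac{a_1+\dots+a_n}n.\tag{1.5}$$

Here and below, Bernoulli variables with different indices are independent. The first relation in (1.5) is Lemma 4.4 of B 2004, and it has a short proof by a quadratic majorant. The second is the harder one. It is Lemma 4.5 there, proved by a separate Schur concavity argument in the manner of Eaton 1970. Pinelis 2006 reproves the first relation and quotes the second. Pinelis 2015 proves an averaging inequality for a larger family of two-point laws, but for truncated third powers, which do not give (1.4).

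Our aim is to show that the second relation needs no separate analysis. If the variances $a,b$ of two summands are replaced by their average, the sum of these two summands takes at most three values. The quadratic majorant can be made exact at the upper two. The lowest value $-a-b$ has not moved, and its probability has not increased. So the proof of the first relation applies again, and the expectations in (1.2) never have to be computed or differentiated. To the best of our knowledge this observation is new. The theorems are those of BJ 2008, and the other ingredients are credited in Remark 1.6.

The rest of this section states the theorems, numbered as in BJ 2008. Section 2 contains the comparison lemma, and Section 3 deduces the theorems from it.

From now on, $M_k=X_1+\dots+X_k$, $M_0=0$, is a martingale with respect to $\mathcal F_0\subset\dots\subset\mathcal F_n$. The conditional variance, skewness and kurtosis of $X_k$ are

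$$s_k^2=\mathbb E(X_k^2\mid\mathcal F_{k-1}),\qquad g_k=\frac{\mathbb E(X_k^3\mid\mathcal F_{k-1})}{s_k^3},\qquad c_k=\frac{\mathbb E(X_k^4\mid\mathcal F_{k-1})}{s_k^4}.$$

These definitions presuppose $s_k<\infty$. Where $s_k=0$, we set $g_k=\infty$ and $c_k=1$. Inequalities between random variables are understood almost surely. Put

$$u(\gamma)=\sqrt{1+\frac{\gamma^2}4}-\frac\gamma2,\qquad v(\varkappa)=\frac{\varkappa+1+\sqrt{(\varkappa+1)^2-4}}2\quad(\varkappa\ge1),$$

with $u(-\infty)=v(\infty)=\infty$. Thus $u(\gamma)$ is the larger root of $t^2+\gamma t-1$, and $v(\varkappa)\ge1$ is the larger root of $t^2-(\varkappa+1)t+1$.

**Remark 1.1.** By (1.1), for $\sigma>0$ the variable $\varepsilon(\sigma^2)$ has skewness $1/\sigma-\sigma$ and kurtosis $\sigma^{-2}-1+\sigma^2$. The sign of this skewness is misprinted in formula (1.10) of the arXiv version of BJ 2008. The theorems there are not affected.

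**Theorem 1.2.** *Let $X_k\le1$ and $g_k\ge\gamma_k$ for all $k$, with non-random $\gamma_k\in\mathbb R$. Then (1.3) and (1.4) hold with $\sigma^2=\frac1n\sum_k u^2(\gamma_k)$. The summands of $T_n$ have skewness $\frac1{n\sigma}\sum_k\gamma_ku(\gamma_k)$.*

**Theorem 1.3.** *Let $X_k\le1$ and $c_k\le\varkappa_k$ for all $k$, with non-random $\varkappa_k\in[1,\infty)$. Then (1.3) and (1.4) hold with $\sigma^2=\frac1n\sum_k v(\varkappa_k)$. The summands of $T_n$ have kurtosis $\sigma^{-2}-1+\sigma^2$.*

The main theorem contains both statements, as well as the case where only the variances are controlled.

**Theorem 1.4.** *Suppose that for $k=1,\dots,n$*

$$X_k\le1,\qquad s_k^2\le\sigma_k^2,\qquad g_k\ge\gamma_k,\qquad c_k\le\varkappa_k,$$

*with non-random $\sigma_k^2\in[0,\infty]$, $\gamma_k\in[-\infty,\infty)$ and $\varkappa_k\in[1,\infty]$. Let $\alpha_k^2$ be finite numbers such that*

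$$\alpha_k^2\ge\min\{\sigma_k^2,\ u^2(\gamma_k),\ v(\varkappa_k)\},$$

*and put $\sigma^2=(\alpha_1^2+\dots+\alpha_n^2)/n$. Then $M_n\preceq T_n$, and (1.3) and (1.4) hold for all $x\in\mathbb R$.*

**Remark 1.5.** The maximal and supermartingale versions mentioned in BJ 2008 follow in the usual way. The sequences $(M_k-h)_+^2$ and $e^{hM_k}$, $h>0$, are submartingales. Hence Doob's inequality, used in place of Chebyshev's, allows $\max_{k\le n}M_k$ on the left of (1.3) and (1.4).

For a supermartingale, let $\mu_k=\mathbb E(X_k\mid\mathcal F_{k-1})\le0$, and define $s_k,g_k,c_k$ by the central conditional moments. As in Lemma 3.1 of Pinelis 2006, pass to $X_k'=(X_k-\mu_k)/(1-\mu_k)$. These are martingale differences with $X_k\le X_k'\le1$. Their conditional skewness and kurtosis are unchanged and their conditional variance is no larger, so Theorem 1.4 applies to them.

**Remark 1.6.** Quadratic majorants in this problem go back to Bennett 1962 and Hoeffding 1963. The parabola in Lemma 2.1 is the one used for a single variable in Lemma 3.2 of Pinelis 2006, following B 2004. The hypothesis of Lemma 2.1 is akin to the sign-change conditions of Karlin and Novikoff 1963.

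Lemma 3.2 below restates the two moment lemmas of BJ 2008. We keep their cubic polynomial, and replace their quartic one by the inequality of Pearson 1916. The choice of an extremal point in Lemma 3.1, the replacement of differences one at a time, and the passage to exponentials are standard. All of these steps are proved below.

## 2. A comparison lemma for truncated second moments

**Lemma 2.1.** *Let $z<m$, and let random variables $U,V\le m$ satisfy $\mathbb EU=\mathbb EV$ and $\mathbb EU^2\le\mathbb EV^2$. Suppose that $V$ takes finitely many values and that*

$$\mathbb P\{V=t\}\le\mathbb P\{U=t\}\qquad\text{for all }t\notin\{z,m\}.\tag{2.1}$$

*Then $U\preceq V$.*

*Proof.* Fix $h$. Let $\ell$ be the affine function that agrees with $(t-h)_+$ at $t=z$ and $t=m$, and put

$$R(t)=\ell(t)^2-(t-h)_+^2.$$

Then $R(z)=R(m)=0$, and $R\ge0$ on $(-\infty,m]$. Indeed, if $h\le z$, then $\ell(t)=t-h$. If $h>z$, then $(t-h)_+$ vanishes for $t\le z$, and on $[z,m]$ it lies between $0$ and its chord $\ell$.

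Summing over the values $t$ of $V$ other than $z$ and $m$, we get from (2.1)

$$\mathbb ER(V)=\sum_tR(t)\,\mathbb P\{V=t\}\le\sum_tR(t)\,\mathbb P\{U=t\}\le\mathbb ER(U).$$

The moment assumptions give $\mathbb E\,\ell(U)^2\le\mathbb E\,\ell(V)^2$. Therefore

$$\mathbb E(U-h)_+^2=\mathbb E\,\ell(U)^2-\mathbb ER(U)\le\mathbb E\,\ell(V)^2-\mathbb ER(V)=\mathbb E(V-h)_+^2.\qquad\square$$

We use the lemma twice. First,

$$X\preceq\varepsilon(a)\qquad\text{if }X\le1,\quad \mathbb EX=0,\quad \mathbb EX^2\le a.\tag{2.2}$$

Here $z=-a$ and $m=1$, and (2.1) holds because $\varepsilon(a)$ takes no other values.

Second,

$$\varepsilon_1(a)+\varepsilon_2(b)\preceq\varepsilon_1(d)+\varepsilon_2(d)\qquad\text{if }a,b\ge0,\quad d=\frac{a+b}2.\tag{2.3}$$

Call the two sides $U$ and $V$. Both are at most $2$, with mean $0$ and variance $a+b$. Take $z=1-d$ and $m=2$. The only other value of $V$ is $-2d=-a-b$, and

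$$\mathbb P\{V=-a-b\}=\frac1{(1+d)^2}\le\frac1{(1+a)(1+b)}=\mathbb P\{U=-a-b\}.$$

This is (2.1), so (2.3) follows.

## 3. Proofs

*Proof of Theorems 1.2 and 1.3.* Apply Theorem 1.4 with the unused bounds infinite, and with $\alpha_k^2=u^2(\gamma_k)$ or $\alpha_k^2=v(\varkappa_k)$ respectively. The stated skewness and kurtosis come from Remark 1.1 and the identity $1-u^2(\gamma)=\gamma u(\gamma)$. $\square$

Two lemmas prepare the proof of Theorem 1.4.

**Lemma 3.1.** *If $a_1,\dots,a_n\ge0$ have sum $n\sigma^2$, then $\varepsilon_1(a_1)+\dots+\varepsilon_n(a_n)\preceq T_n$.*

*Proof.* Fix $h$. The function

$$F(a_1,\dots,a_n)=\mathbb E\bigl(\varepsilon_1(a_1)+\dots+\varepsilon_n(a_n)-h\bigr)_+^2$$

is continuous on the compact simplex $\{a_k\ge0,\ \sum a_k=n\sigma^2\}$. Among its maximizers choose one with the smallest $\sum a_k^2$.

Suppose that $a_i\ne a_j$, and replace both by their average. This strictly decreases $\sum a_k^2$. It does not decrease $F$, by (2.3) applied conditionally on the other summands, which only shift $h$. This contradicts our choice. Hence $F$ is maximal at $(\sigma^2,\dots,\sigma^2)$. $\square$

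**Lemma 3.2.** *Let $X\le1$ have mean $0$ and variance $s^2\in(0,\infty)$. Write $g=\mathbb EX^3/s^3$ and $c=\mathbb EX^4/s^4$. If $g\ge\gamma>-\infty$, then $s^2\le u^2(\gamma)$. If $c\le\varkappa<\infty$, then $s^2\le v(\varkappa)$.*

*Proof.* In both cases $\mathbb E|X|^3<\infty$, and

$$0\le\mathbb E(1-X)(X+s^2)^2=s^2-s^4-\mathbb EX^3.$$

Thus $g\le1/s-s$. If $g\ge\gamma$, this gives $s^2+\gamma s-1\le0$, so $s\le u(\gamma)$.

For the second claim we may assume $s>1$, since $v(\varkappa)\ge1$. Then $|g|\ge s-1/s>0$. The Cauchy–Schwarz inequality gives

$$(\mathbb EX^3)^2=\bigl(\mathbb E\,X(X^2-s^2)\bigr)^2\le s^2(\mathbb EX^4-s^4),$$

which is Pearson's inequality $c\ge1+g^2$. Hence $\varkappa\ge1+(s-1/s)^2$, that is, $s^4-(\varkappa+1)s^2+1\le0$. So $s^2\le v(\varkappa)$. $\square$

*Proof of Theorem 1.4.* Apply Lemma 3.2 to the conditional law of $X_k$ given $\mathcal F_{k-1}$, on the event $\{s_k>0\}$. Together with $s_k^2\le\sigma_k^2$, it shows that $s_k^2\le\alpha_k^2$ almost surely.

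Take independent variables $\theta_k=\varepsilon_k(\alpha_k^2)$, jointly independent of $\mathcal F_n$, and put

$$W_k=M_k+\theta_{k+1}+\dots+\theta_n,\qquad k=0,\dots,n.$$

For $k\ge1$ we have $W_k=Y+X_k$ and $W_{k-1}=Y+\theta_k$, where $Y=M_{k-1}+\theta_{k+1}+\dots+\theta_n$. Condition on $\mathcal F_{k-1}$ and $\theta_{k+1},\dots,\theta_n$. Then $Y$ is fixed, $\theta_k$ keeps its law, and $X_k\le1$ has mean $0$ and variance at most $\alpha_k^2$. Applying (2.2) at the threshold $h-Y$ and taking expectations, we obtain $W_k\preceq W_{k-1}$. With Lemma 3.1 this gives

$$M_n=W_n\preceq\dots\preceq W_0\preceq T_n.$$

For $h<x$, Chebyshev's inequality now yields

$$(x-h)^2\,\mathbb P\{M_n\ge x\}\le\mathbb E(M_n-h)_+^2\le\mathbb E(T_n-h)_+^2,$$

which proves (1.4). For $h>0$ we have

$$e^{ht}=\frac{h^3}2\int_{-\infty}^\infty(t-y)_+^2\,e^{hy}\,dy.$$

By Tonelli's theorem, $M_n\preceq T_n$ therefore implies $\mathbb Ee^{hM_n}\le\mathbb Ee^{hT_n}$. Since $e^{hx}\,\mathbb P\{M_n\ge x\}\le\mathbb Ee^{hM_n}$, this proves (1.3). $\square$

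## References

Bennett, G., *Probability inequalities for the sum of independent random variables*, J. Amer. Statist. Assoc. **57** (1962), 33–45.

[B] Bentkus, V., *On Hoeffding's inequalities*, Ann. Probab. **32** (2004), 1650–1673; arXiv:math/0410159.

[BJ] Bentkus, V., and Juškevičius, T., *Bounds for tail probabilities of martingales using skewness and kurtosis*, Lith. Math. J. **48** (2008), 30–37; arXiv:1111.6358.

Eaton, M. L., *A note on symmetric Bernoulli random variables*, Ann. Math. Statist. **41** (1970), 1223–1226.

Hoeffding, W., *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

Karlin, S., and Novikoff, A., *Generalized convex inequalities*, Pacific J. Math. **13** (1963), 1251–1279.

Pearson, K., *Mathematical contributions to the theory of evolution, XIX. Second supplement to a memoir on skew variation*, Philos. Trans. Roy. Soc. London Ser. A **216** (1916), 429–457.

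Pinelis, I., *Binomial upper bounds on generalized moments and tail probabilities of (super)martingales with differences bounded from above*, High Dimensional Probability, IMS Lecture Notes Monogr. Ser. **51** (2006), 33–52; arXiv:math/0512301.

Pinelis, I., *Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables*, arXiv:1503.06482 (2015).
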